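# Unbiased Graph Coarsening via Forest Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk embeddings of a set of terminal vertices can be computed from the Schur complement onto that set. Fahrbach, Goranci, Peng, Sachdeva and Wang (2020) gave a nearly-linear time algorithm that contracts the other vertices away and agrees with Gaussian elimination in expectation for one step at a time. We give a contraction algorithm whose guarantees hold for the final graph. On a graph with $n$ vertices and $k$ terminals, it returns a reweighted minor on exactly the terminals. The expected Laplacian of this minor is the Schur complement. With high probability, its Laplacian also dominates the Schur complement up to a factor $O(\log k\log^3 n)$. The algorithm uses one random spanning tree and nearly-linear additional time, and it runs in nearly-linear total time if an inverse-polynomial bias is allowed. If the expectation need only be at most the Schur complement, a second algorithm achieves the factor $O(\log^2 k)$. We also prove that the earlier algorithm can be biased by a polynomial factor, and that a factor $\Omega(\log k)$ is necessary for contractions that, like ours, preserve hitting probabilities.

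## 1 Introduction

Many graph embeddings are obtained by factoring a matrix of random walk statistics (Qiu et al., 2018). The factorization is costly on a large network, and often only a small set $T$ of *terminals* needs to be embedded. It is then natural to shrink the graph to $T$ first.

Fahrbach et al. (2020) showed that the Schur complement onto $T$ retains the terminal block of the limiting NetMF matrix. The Schur complement can be dense, so they proposed RandomContraction, which merges non-terminals into random neighbors one at a time and reweights the affected edges. Contraction never increases the number of edges, and it preserves planarity and every other minor-closed property. Their main theorem (Theorem 3.2 there) states that the algorithm takes $O(m\log n)$ time on a graph with $m$ edges, and that each iteration is an unbiased estimate of one step of Gaussian elimination.

This guarantee does not carry over to the output. The Schur complement is a concave function of the Laplacian, so noise from one iteration becomes bias in later ones. Section 5 shows that the accumulated bias can be polynomial in $n$. A statement about expectations also says little about the particular graph that is sampled, whose matrix must be inverted to compute the embedding.

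### 1.1 Our Contributions

We address both problems with an output of the same kind, a reweighted contraction onto $T$. Write $S$ for the Schur complement and $L_H$ for the Laplacian of the output. Our main result, Theorem 3.2, is that

$$\mathbb E[L_H]=S,\qquad\text{and with high probability}\qquad L_H\succeq \frac{S}{O(\log k\log^3 n)}.$$

Moreover, each vertex is merged into a terminal distributed as the first terminal hit by a random walk from that vertex. The running time is almost linear for polynomially bounded weights, and nearly linear if we allow relative bias $1/\mathrm{poly}(n)$. To our knowledge, no polylogarithmic spectral guarantee was known for minors with no non-terminal vertices, even without a bound on the running time. As a consequence, the kernel behind the embedding is preserved in expectation up to a polylogarithmic factor (Section 4).

If we ask only for $\mathbb E[L_H]\preceq S$, a polynomial-time algorithm improves the factor to $O(\log^2k)$ (Theorem 3.9). Among contractions with the hitting property above, the factor must be $\Omega(\log k)$. No contraction can match these lower bounds on $L_H$ with a comparable upper bound in a single sample: on a star, two-sided approximation costs a factor $k-1$.

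Both algorithms contract a random spanning forest rooted at $T$, and the work lies in choosing the weights. Each edge between two trees completes a path between two terminals, and dividing its weight by the number of edges on this path gives an unbiased estimator. Long paths make these weights too small. We therefore first run a martingale on the weights, which lets us discount the edges that have little influence on $S$. An entropy argument then shows that each path contains few influential edges.

### 1.2 Other Related Works

The closest work is by Li and Schild (2018), who construct a minor with $O(k\log k/\varepsilon^2)$ edges whose Schur complement is a $(1\pm\varepsilon)$-approximation of $S$. They and Forster et al. (2021) also give fast versions. These minors keep non-terminal vertices, as the star shows they must. We take from Li and Schild the notion of edge influence, its estimation by sketching, and the use of matrix martingales obtained by conditioning a random tree on edges of small influence (see also Schild, 2018). What we add is a way to remove all the remaining non-terminals.

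Approximate Gaussian elimination gives two-sided approximations supported on $T$ (Kyng and Sachdeva, 2016; Durfee et al., 2017). Sampling terminal-to-terminal walks gives unbiased estimates (Durfee et al., 2019). Neither method produces a minor. The recent tree-based elimination rules of Baumann et al. (2026) and Chaitanya et al. (2026) replace the clique of one pivot at a time. Minors on exactly $T$ have been studied for distances, under the name Steiner point removal (Gupta, 2001; Filtser, 2018), and convex combinations of such minors have been studied for flows (Englert et al., 2014). Our results are a spectral counterpart.

The formula for $S$ as a ratio of forest polynomials is classical (see Kenyon and Wilson, 2011), and sampled forests have been used to estimate hitting probabilities and Schur complements (Xia and Zhang, 2025). Revealing a sample through noisy observations is an instance of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Bounding gradients of harmonic functions by entropy increments follows Benjamini et al. (2015).

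## 2 Preliminaries

The input $G=(V,E,w)$ is a connected simple graph with $n$ vertices, $m$ edges and positive weights whose ratio is at most $U$. There are $k\ge2$ terminals. We count arithmetic operations and biased coin flips at unit cost. The definitions and facts below also apply to multigraphs, which arise after contractions. See Lyons and Peres (2016, Chapters 2 and 4) for background.

A *contraction of $G$ onto $T$* is given by a map $f:V\to T$ that fixes $T$ and has connected fibers. An edge $(u,v)$ is *cut* if $f(u)\ne f(v)$. Each cut edge becomes an edge $(f(u),f(v))$ with a new nonnegative weight. The resulting graph $H$ is a reweighted minor of $G$ with vertex set $T$ and at most $m$ edges.

**Schur complements.** Let $L$ be the Laplacian, $\mathcal E(y)=y^\top Ly$ the energy, and $S=S(w)$ the Schur complement of $L$ onto $T$. Let $h_v\in\mathbb R^T$ be the law of the first terminal hit by the random walk from $v$. For $x\in\mathbb R^T$, the *harmonic extension* $y_v=\langle h_v,x\rangle$ minimizes the energy among extensions of $x$, and $\mathcal E(y)=x^\top Sx$. For $e=(u,v)$ put

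$$z_e=\sqrt{w_e}\,(h_u-h_v),\qquad \sigma_e=z_e^\top S^+z_e=\max_{x:\,Sx\neq 0}\frac{w_e(y_u-y_v)^2}{x^\top Sx}\le1 .$$

Then $S=\sum_ez_ez_e^\top$. We call $\sigma_e$ the *influence* of $e$.

**Green's function.** Let $g$ be the inverse of the non-terminal block of $L$, extended by zero to $V\times V$, and let $\rho_u=g(u,u)$. Consider the walk from $r$ stopped on $T$. It visits a non-terminal $u$ with probability $g(r,u)/\rho_u$, so $g(r,u)\le\rho_u$. It crosses $e=(u,v)$ from $u$ to $v$ an expected $w_eg(r,u)$ times. Every $\psi\in\mathbb R^V$ satisfies

$$\psi_r-\sum_{t\in T}h_r(t)\psi_t=\sum_u g(r,u)(L\psi)_u. \tag{1}$$

**Random forests.** A *rooted forest* is a spanning forest with exactly one terminal in each tree. Equivalently, it is a spanning tree of the graph $G/T$ in which the terminals are identified. Let $w(F)=\prod_{e\in F}w_e$, let $Z(w)$ be the sum of $w(F)$ over rooted forests, and let $\mu_w(F)=w(F)/Z(w)$. We write $f(v)$ for the terminal in the tree of $v$.

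By Wilson's (1996) algorithm, the forest path from $v$ to $f(v)$ is the loop erasure of a random walk stopped on $T$. In particular, $f(v)\sim h_v$. Given this path, the branch from another vertex is the loop erasure of an independent walk stopped on $T$ or on the path. Kirchhoff's formula gives, for $e=(u,v)$,

$$p_e:=\Pr[e\in F]=w_eR_e,\qquad R_e:=\rho_u+\rho_v-2g(u,v).$$

**Concentration.** Hats denote normalization by the Schur complement of the input: $\hat Y=S^{+/2}YS^{+/2}$ and $\hat z=S^{+/2}z$. Suppose another graph with terminals $T$ has Schur complement $S'\preceq\frac32S$. Its vectors $z_e$ and influences $\sigma_e$ satisfy $z_ez_e^\top\preceq\sigma_eS'$, and so

$$\|\hat z_e\|^2\le\tfrac32\sigma_e,\qquad \sum_e\hat z_e\hat z_e^\top\preceq\tfrac32I. \tag{2}$$

**Fact 2.1.** *Let $S=S_0,\dots,S_N$ be a martingale of Laplacians on $T$, and let $D_i=\hat S_{i+1}-\hat S_i$. Suppose there are constants $b,\nu_i$ such that $\|D_i\|\le b$ and $\|\mathbb E_i[D_i^2]\|\le\nu_i$ whenever $S_i\preceq\frac32S$. Then $S_N\succeq S/2$ except with probability at most $2k\exp\big(-1/(8\sum_i\nu_i+2b)\big)$.*

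To see this, stop the martingale when $\|\hat S_i-\hat S\|\ge\frac12$. The matrix Freedman inequality (Tropp, 2011) bounds the probability of a deviation $t$ in each direction by $k\exp\big(-\frac{t^2/2}{\sum_i\nu_i+bt/3}\big)$. Take $t=\frac12$.

**SDDM matrices.** Fahrbach et al. work with SDDM matrices $M$, which are Laplacians plus a nonnegative diagonal slack. If $M$ is invertible, add a terminal $o$ and join each vertex to $o$ with weight equal to its slack. Deleting the row and column of $o$ turns $L$ into $M$, turns $S$ into the Schur complement of $M$, and turns $L_H$ into an SDDM matrix $M_H$. The graph $H-o$ is a minor of the original graph. Our theorems therefore apply to this setting too.

## 3 Graph Coarsening Algorithms

We begin with a rule that removes all non-terminals at once.

**Definition 3.1 (Forest Contraction).** Let $F$ be a rooted forest and let $\ell\in\mathbb R_{>0}^E$ be a vector of lengths. For a cut edge $e=(u,v)$, let $P_e$ be the path from $f(u)$ to $f(v)$ in $F+e$. The contraction $H(F,w,\ell)$ gives $e$ the weight $w_e\ell_e/\ell(P_e)$.

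With a single non-terminal, no slack and $\ell_e=1/w_e$, this is the rule of Fahrbach et al. Our main algorithm computes better weights and lengths before applying it.

Fix a constant $c\ge1$. Set $\delta=1/(C\ln n)$ for a sufficiently large constant $C=C(c)$, and set $N=\lceil16(c+5)\ln n/\delta^2\rceil$. A set $A\subseteq E$ is *valid* for the current weights if

$$\{e:\sigma_e\le\delta^2\}\subseteq A\subseteq\{e:\sigma_e\le6\delta^2\}.$$

Appendix A gives a routine that finds a valid set in nearly-linear time with high probability. It uses only the current weights and fresh randomness.

> **Algorithm 1: ForestContraction**
>
> 1. Sample $F\sim\mu_w$ and set $w^0=w$.
> 2. For $i=0,\dots,N-1$:
>    - Run the routine of Appendix A on $w^i$ to obtain $A_i$.
>    - Independently for each $e\in A_i$, draw $s_e\in\{\pm1\}$ with mean $\delta$ if $e\in F$ and mean $0$ otherwise.
>    - Set $w^{i+1}_e=(1+\delta s_e)w^i_e$ for $e\in A_i$, and keep the other weights.
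> 3. Set $\ell_e=\frac1n+\frac1N|\{i:e\notin A_i\}|$ for each edge $e$.
> 4. Return the average $H$ of $H(F,w,\mathbf 1)$ and $H(F,w^N,\ell)$.

**Theorem 3.2.** *ForestContraction returns a contraction $H$ of $G$ onto $T$ with the following properties.*

1. *$\mathbb E[L_H]=S$, and $f(v)\sim h_v$ for every vertex $v$.*
2. *With probability at least $1-n^{-c}$ we have $L_H\succeq S/\alpha$, where $\alpha=O(\log k\log^3n)$. We always have $L_H\succeq S/(2n)$.*
3. *After $F$ is sampled, the algorithm takes $O(m\,\mathrm{polylog}\,n)$ time. Its total expected time is $m^{1+o(1)}U^{o(1)}$.*

*For every $\xi\in(0,1)$, there is also an implementation with total time $O(m\,\mathrm{polylog}\,n+m\log n\log(U/\xi))$. Its output is within total variation distance $\xi$ of the one above and satisfies $(1-\xi)S\preceq\mathbb E[L_H]\preceq(1+\xi)S$.*

The proof uses five lemmas. The first two show that the output is unbiased.

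**Lemma 3.3.** *For any fixed positive $w$ and $\ell$, if $F\sim\mu_w$, then $H(F,w,\ell)$ has expected Laplacian $S(w)$.*

*Proof.* Fix distinct terminals $s,t$. Let $\mathcal F_{st}$ consist of the spanning forests in which one tree contains exactly the terminals $s,t$ and every other tree contains exactly one terminal. Let $Z_{st}(w)$ be their total weight.

Consider pairs $(F,e)$ in which $F$ is a rooted forest and $e$ joins the trees of $s$ and $t$. The map $(F,e)\mapsto(F+e,e)$ is a bijection onto the pairs $(F',e)$ in which $F'\in\mathcal F_{st}$ and $e$ lies on the $s$–$t$ path $P(F')$. Restricting to the first edge of the path gives

$$-S_{st}=\sum_{e=(s,v)}w_eh_v(t)=\sum_{e=(s,v)}w_e\Pr[f(v)=t]=\frac{Z_{st}(w)}{Z(w)}. \tag{3}$$

Using the whole bijection, the expected weight between $s$ and $t$ in $H(F,w,\ell)$ is

$$\frac1{Z(w)}\sum_{F'\in\mathcal F_{st}}w(F')\sum_{e\in P(F')}\frac{\ell_e}{\ell(P(F'))}=\frac{Z_{st}(w)}{Z(w)}.$$

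Laplacians with the same off-diagonal entries are equal. ∎

Let the history $\mathcal H_i$ consist of the sets and signs from the rounds before $i$, together with $A_i$ if $i<N$. It does not include $F$.

**Lemma 3.4.** *Given $\mathcal H_i$, the forest $F$ has law $\mu_{w^i}$. The matrices $S_i=S(w^i)$ form a martingale with respect to $(\mathcal H_i)$.*

*Proof.* We use induction on $i$. Given the earlier history, $A_i$ is independent of $F$, so revealing it does not change the law of $F$. Given $\mathcal H_i$, the probability of a forest $F$ and a sign vector $s$ is

$$\frac{w^i(F)}{Z(w^i)}\,2^{-|A_i|}\prod_{e\in A_i\cap F}(1+\delta s_e)=2^{-|A_i|}\frac{w^{i+1}(F)}{Z(w^i)}.$$

Hence $F$ has law $\mu_{w^{i+1}}$ given $s$, and $s$ has probability $2^{-|A_i|}Z(w^{i+1})/Z(w^i)$. By (3), for distinct terminals $t,t'$,

$$\mathbb E[-(S_{i+1})_{tt'}\mid\mathcal H_i]=2^{-|A_i|}\sum_s\frac{Z_{tt'}(w^{i+1})}{Z(w^i)}=\frac{Z_{tt'}(w^i)}{Z(w^i)}.$$

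The last equality holds because $Z_{tt'}$ is affine in each weight. ∎

Many weights change in a round, but the martingale has small variance.

**Lemma 3.5.** *If $A_i$ is valid and $S_i\preceq\frac32S$, then $D=\hat S_{i+1}-\hat S_i$ satisfies $\|D\|\le\frac32\delta$ and $\|\mathbb E[D^2\mid\mathcal H_i]\|\le45\delta^4$.*

*Proof.* The first bound follows from $(1-\delta)S_i\preceq S_{i+1}\preceq(1+\delta)S_i$.

Let $\mathcal E$ and $\mathcal E'$ be the energies for $w^i$ and $w^{i+1}$. Let $y$ be a harmonic extension for $w^i$, and let $\phi$ vanish on $T$. Since $y$ and $\phi$ are orthogonal for $\mathcal E$, Cauchy–Schwarz gives

$$\mathcal E'(y+\phi)\ge\mathcal E'(y)-2\delta\sqrt{\mathcal E(y)\mathcal E(\phi)}+(1-\delta)\mathcal E(\phi)\ge\mathcal E'(y)-\frac{\delta^2}{1-\delta}\mathcal E(y).$$

Minimizing over $\phi$, and taking $z_e$ with respect to $w^i$, we obtain

$$S_{i+1}=S_i+\delta\sum_{e\in A_i}s_ez_ez_e^\top-Q,\qquad 0\preceq Q\preceq2\delta^2S_i.$$

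Thus $D=X+Y$, where

$$X=\delta\sum_{e\in A_i}(s_e-\delta\mathbf 1_{e\in F})\hat z_e\hat z_e^\top,\qquad Y=\delta^2\sum_{e\in A_i\cap F}\hat z_e\hat z_e^\top-\hat Q.$$

The matrix $Y$ is a difference of positive semidefinite matrices of norm at most $3\delta^2$, so $\|Y\|\le3\delta^2$. Given $\mathcal H_i$ and $F$, the terms of $X$ are independent and centered. By (2) and validity,

$$\mathbb E[X^2\mid\mathcal H_i,F]\preceq\delta^2\sum_{e\in A_i}\|\hat z_e\|^2\hat z_e\hat z_e^\top\preceq\tfrac{27}2\delta^4I.$$

The claim follows from $D^2\preceq2X^2+2Y^2$. ∎

Next we bound the total influence on a path. The following two lemmas hold in every connected multigraph with terminals. For $e=(u,v)$ define, with $0/0=0$,

$$\tau_e=\sum_{t\in T}\frac{(h_u(t)-h_v(t))^2}{h_u(t)+h_v(t)}\le2 .$$

For $x\in\mathbb R^T$ with harmonic extension $y$, let $\mathrm{Var}_u$ be the variance of $x_t$ when $t\sim h_u$. Let $\Gamma_r=\sum_{e=(r,v)}w_e(y_r-y_v)^2$, so that $\sum_r\Gamma_r=2x^\top Sx$.

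**Lemma 3.6.** *For every vertex $r$ and edge $e=(u,v)$,*

$$\mathrm{Var}_r=\sum_{r'} g(r,r')\Gamma_{r'}, \tag{4}$$

$$(1-\tau_e/2)\,\sigma_e\le2\tau_ew_e(\rho_u+\rho_v). \tag{5}$$

*Also, for every vertex $r$,*

$$\sum_{e=(u,v)\in E}w_e\tau_e\big(g(r,u)+g(r,v)\big)\le2\ln k. \tag{6}$$

*Proof.* If $\psi_v=y_v^2$, then harmonicity gives $L\psi=-\Gamma$ on the non-terminals. So (4) follows from (1). It implies $\mathrm{Var}_r\le2\rho_r\,x^\top Sx$.

For (5), put $d=y_u-y_v$ and $a=(y_u+y_v)/2$. Then $d=\sum_t(h_u(t)-h_v(t))(x_t-a)$, and Cauchy–Schwarz gives

$$d^2\le\tau_e\sum_t(h_u(t)+h_v(t))(x_t-a)^2=\tau_e\big(\mathrm{Var}_u+\mathrm{Var}_v+d^2/2\big).$$

Insert the variance bound, rearrange, and maximize $w_ed^2$ subject to $x^\top Sx=1$.

For (6), let $\psi_u\in[0,\ln k]$ be the entropy of $h_u$. It vanishes on $T$. At a non-terminal $u$, the law $h_u$ is the weighted average of the laws at its neighbors, and hence

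$$(L\psi)_u=\sum_{e=(u,v)}w_e\,\mathrm{KL}(h_v\,\|\,h_u).$$

By Jensen's inequality and $(\sqrt a+\sqrt b)^2\le 2(a+b)$,

$$\mathrm{KL}(h_v\|h_u)\ge-2\ln\sum_t\sqrt{h_u(t)h_v(t)}\ge\sum_t\big(\sqrt{h_u(t)}-\sqrt{h_v(t)}\big)^2\ge\tau_e/2.$$

Now apply (1). ∎

**Lemma 3.7.** *Let $F\sim\mu_w$. For every vertex $r$ and integer $j\ge1$, the forest path from $r$ to $f(r)$ has total influence greater than $j(10\ln k+1)$ with probability at most $2^{-j}$.*

*Proof.* Let $q_e$ be the probability that the walk from $r$, stopped on $T$, crosses $e=(u,v)$ at least once. A crossing visits both endpoints, so $q_e\rho_u\le g(r,u)$ and $q_e\rho_v\le g(r,v)$. Counting expected crossings also gives $q_e\le w_e(g(r,u)+g(r,v))$. By (5) and $\sigma_e\le1$,

$$q_e\sigma_e\le q_e\tau_e\big(2w_e(\rho_u+\rho_v)+\tfrac12\big)\le\tfrac52w_e\tau_e\big(g(r,u)+g(r,v)\big).$$

By (6), the set of edges crossed by the walk has expected total influence at most $5\ln k$, from any starting vertex.

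Cut the walk into consecutive segments, ending a segment as soon as the set of edges crossed within it has total influence at least $10\ln k$. Each segment contributes at most $10\ln k+1$. By Markov's inequality and the strong Markov property, the first $j$ segments all reach this threshold with probability at most $2^{-j}$. The forest path is the loop erasure of the walk, so it uses only crossed edges. ∎

*Proof of Theorem 3.2.* The first graph in Step 4 has expected Laplacian $S$ by Lemma 3.3. The history $\mathcal H_N$ determines $w^N$ and $\ell$. By Lemmas 3.3 and 3.4, the Laplacian of the second graph has conditional expectation $S_N$, and $\mathbb E[S_N]=S$. Since $F\sim\mu_w$, Part 1 follows.

Each cut edge has weight at least $w_e/(2n)$ in $H$. The function $v\mapsto x_{f(v)}$ extends $x$, so its energy is at least $x^\top Sx$. Therefore $L_H\succeq S/(2n)$.

Put $\beta=\lceil\log_2(Nn^{c+3})\rceil(10\ln k+1)=O(\log k\log n)$. We claim that each of the following four events has probability at most $n^{-c-2}$.

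(a) *Some $A_i$ is invalid.* This follows from Lemma A.1 and a union bound.

(b) *All $A_i$ are valid, but $S_N\not\succeq S/2$.* Stop the martingale at the first invalid set, and apply Fact 2.1 and Lemma 3.5. The probability is at most $2k\exp(-1/(360N\delta^4+3\delta))$. Since $360N\delta^4+3\delta=O(1/(C\ln n))$, a large $C$ suffices.

(c) *For some $i<N$, some forest path from a vertex to its root has total influence greater than $\beta$ with respect to $w^i$.* Given $\mathcal H_i$ we have $F\sim\mu_{w^i}$. Apply Lemma 3.7 and take a union bound over the $nN$ choices.

(d) *Some $e\notin F$ belongs to at least $N/2$ of the sets $A_i$, but $w^N_e>w_e/n$.* Condition on $F$ and fix $e\notin F$. Its signs are uniform given the past, and $\frac12(\sqrt{1+\delta}+\sqrt{1-\delta})\le\exp(-\delta^2/8)$. Let $a_i$ count the rounds before $i$ in which $e$ is updated. Then $\sqrt{w^i_e/w_e}\,\exp(\delta^2a_i/8)$ is a nonnegative supermartingale starting at $1$. The probability for this edge is therefore at most $\sqrt n\exp(-\delta^2N/16)\le n^{-c-4}$, and there are at most $n^2$ edges.

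With probability at least $1-n^{-c}$, none of these events occurs. Suppose this is so. An edge outside $A_i$ has influence greater than $\delta^2$ in round $i$. Thus each path to a root has at most $\beta/\delta^2$ edges outside $A_i$. Averaging over $i$, its $\ell$-length is at most $1+\beta/\delta^2$. Every cut edge therefore satisfies

$$\ell(P_e)\le\Lambda:=4+2\beta/\delta^2=O(\log k\log^3n).$$

If $\ell_e\ge\frac12$, the second graph in Step 4 contributes at least $w^N_e/(4\Lambda)$ to the weight of $e$ in $H$. Otherwise $e$ belongs to more than $N/2$ of the sets $A_i$, and the first graph contributes at least $w_e/(2n)\ge w^N_e/2$. Consequently,

$$x^\top L_Hx\ge\frac1{4\Lambda}\sum_{e=(u,v)}w^N_e(x_{f(u)}-x_{f(v)})^2\ge\frac{x^\top S_Nx}{4\Lambda}\ge\frac{x^\top Sx}{8\Lambda}.$$

This proves Part 2 with $\alpha=8\Lambda$.

There are $N=O(\log^3n)$ rounds, each taking nearly-linear time. All the lengths $\ell(P_e)$ and $|P_e|$ are found in $O(m)$ time from distances to the roots. Schild (2018, Theorem 1.1) samples a weighted spanning tree exactly in $m^{1+o(1)}U^{o(1)}$ expected time. Applying this to $G/T$ proves Part 3.

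For the last statement, Anari et al. (2021, Theorem 2) sample a weighted spanning tree within total variation distance $\zeta$ in $O(m\log m\log(m/\zeta))$ time. The distance between the output laws is then also at most $\zeta$. Let $\omega=\max_t x_t-\min_t x_t$. Every possible output has $x^\top L_Hx\le mw_{\max}\exp(\delta N)\omega^2$, whereas $x^\top Sx\ge w_{\min}\omega^2/n$. So $\mathbb E[x^\top L_Hx]$ changes by at most $\zeta mnU\exp(\delta N)\,x^\top Sx$. Choose $\zeta=\xi/(mnU\exp(\delta N))$ and note that $\delta N=O(\log^2n)$. ∎

Our second algorithm removes the dependence on $n$ from the approximation factor. It treats one edge at a time and only decreases weights. Set $B=1+32\ln k$ and $\eta=1/(147(c+2)\ln k)$. The quantities $p_e$ and $\sigma_e$ below are computed in the current multigraph, in which parallel edges are kept separate.

> **Algorithm 2: ContractOrHalve**
>
> 1. Sample $F\sim\mu_w$.
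> 2. For $j=\lceil\log_2n\rceil,\dots,1,0$, set $\theta=\eta2^{-j}$ and repeat the following $4m$ times:
>    - Pick $e\in E$ uniformly. Call it *eligible* if it is uncontracted, $p_e>0$ and $\sigma_e\le\theta p_e$.
>    - If $e$ is eligible and $e\in F$, contract it with probability $\frac12$.
>    - If $e$ is eligible and was not contracted, halve its weight.
> 3. Contract the rest of $F$, multiply the weights of the cut edges by $\eta/(2B)$, and return the result $H$.

Let $\chi_e=\min(1,\sigma_e/p_e)$, with $\chi_e=1$ when $p_e=0$. The next lemma replaces Lemma 3.7 in the analysis.

**Lemma 3.8.** *In any connected multigraph with terminals, if $F\sim\mu_w$ and $x\in\mathbb R^T$, then*

$$\sum_{e=(u,v)}\chi_ew_e\,\mathbb E(x_{f(u)}-x_{f(v)})^2\le B\,x^\top Sx.$$

*Proof.* Let $y$ be the harmonic extension. An edge with $p_e=0$ is a loop or joins two terminals, and it contributes $w_e(y_u-y_v)^2$. For any other edge, name the endpoints so that $\rho_v\ge\rho_u$. We show that

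$$\mathbb E(x_{f(u)}-x_{f(v)})^2\le(y_u-y_v)^2+\frac{R_e}{\rho_v}(\mathrm{Var}_u+\mathrm{Var}_v). \tag{7}$$

Run Wilson's algorithm from $v$ and then from $u$, using independent walks. Let $X=x_{f(v)}$. Continue the second walk until it hits $T\cup\{v\}$, and let $X'$ be the value of $y$ there. This walk misses $v$ with probability $\pi=1-g(u,v)/\rho_v\le R_e/\rho_v$. If $f(u)\ne f(v)$, then it misses $v$ and $x_{f(u)}=X'$. By independence, and because $\mathbb EX=y_v$ and $\mathbb EX'=y_u$,

$$\mathbb E(x_{f(u)}-x_{f(v)})^2\le\pi\mathrm{Var}_v+\mathbb E(X'-y_v)^2=\pi\mathrm{Var}_v+(y_u-y_v)^2+\mathrm{Var}(X').$$

If $u$ is a terminal, this proves (7). Otherwise let $g'$ be the Green's function for the terminal set $T\cup\{v\}$. Comparing the probabilities of hitting $u$ gives $g'(u,r)/g'(u,u)\le g(u,r)/\rho_u$ for all $r$. Also $g'(u,u)=\rho_u-g(u,v)^2/\rho_v$. Applying (4) to both terminal sets,

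$$\mathrm{Var}(X')\le\Big(1-\frac{g(u,v)^2}{\rho_u\rho_v}\Big)\mathrm{Var}_u\le\frac{R_e}{\rho_v}\mathrm{Var}_u .$$

The last step uses $(\rho_u-g(u,v))^2\ge0$. This proves (7).

Next, $\chi_e\le8\tau_e\rho_v/R_e$. For $\tau_e\le1$ this follows from (5), and for $\tau_e>1$ it follows from $R_e\le2\rho_v$. So the sum in the lemma is at most

$$x^\top Sx+8\sum_{e=(u,v)}w_e\tau_e(\mathrm{Var}_u+\mathrm{Var}_v).$$

By (4) and (6), this is at most $x^\top Sx+16\ln k\sum_r\Gamma_r=B\,x^\top Sx$. ∎

**Theorem 3.9.** *ContractOrHalve runs in polynomial time and returns a contraction $H$ onto $T$ with $f(v)\sim h_v$ for all $v$ and $\mathbb E[L_H]\preceq S$. With probability at least $1-k^{-c}$, it satisfies $L_H\succeq S/O(\log^2k)$.*

*Proof.* There are $O(m\log n)$ steps, each requiring only linear algebra. Let the history record the chosen edges and which of them were contracted. A contraction reveals that $e\in F$. A halving has likelihood $\frac12$ if $e\in F$ and $1$ otherwise. By induction, given the history, the uncontracted part of $F$ is a random rooted forest of the current weighted graph. In particular, an eligible edge is contracted with probability $p_e/2$ when it is chosen.

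Let $S_i$ be the Schur complement after $i$ steps. Among functions $\phi$ that vanish on $T$ and have $\phi_u-\phi_v=a$, the least energy is $a^2/R_e$. Multiplying $w_e$ by $1+t$ thus changes $x^\top S_ix$ by

$$\min_a\Big\{\frac{a^2}{R_e}+tw_e(y_u-y_v+a)^2\Big\}=\frac{t}{1+tp_e}\langle z_e,x\rangle^2 .$$

Contraction is the limit $t\to\infty$, and halving is $t=-\frac12$. So the change in $S_i$ is $\lambda z_ez_e^\top$, where $\lambda=1/p_e$ with probability $p_e/2$ and $\lambda=-1/(2-p_e)$ otherwise. We have $\mathbb E\lambda=0$, $|\lambda|\le1/p_e$ and $\mathbb E\lambda^2\le1/p_e$.

Thus $(S_i)$ is a martingale. By (2) and eligibility, Fact 2.1 applies with $b=\frac32\eta$ and $\nu_i=9\theta/(4m)$. The $\nu_i$ sum to at most $18\eta$. The final Schur complement therefore dominates $S/2$, except with probability at most $2k\exp(-1/(147\eta))\le k^{-c}$. Since $x\circ f$ extends $x$, we then have $L_H\succeq\frac\eta{4B}S$, and $4B/\eta=O(\log^2k)$.

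It remains to bound the expectation. Fix $x$ with $x^\top Sx=1$ and define

$$\Phi_i=\mathbb E\sum_{e=(u,v)}w^i_e(x_{f(u)}-x_{f(v)})^2,$$

where the sum is over the edges uncontracted after $i$ steps, with their weights $w^i$ at that time. Lemma 3.3 with unit lengths gives $\Phi_0\le n$. Choosing an eligible edge halves its term, because an edge that gets contracted has term zero. The other terms do not change. Ineligible edges have $\chi_e\ge\theta$. By Lemma 3.8 and $\mathbb E[S_i]=S$, their total contribution to $\Phi_i$ is at most $B/\theta$. Hence

$$\Phi_{i+1}-B/\theta\le\Big(1-\frac1{2m}\Big)(\Phi_i-B/\theta).$$

If $\Phi\le4B/\theta$ before the $4m$ steps with threshold $\theta$, then $\Phi\le2B/\theta$ after them. This is the required starting bound for the next threshold $2\theta$. The starting bound holds for the first threshold, which is at most $1/n$. So finally $\Phi\le2B/\eta$, and $\mathbb E[x^\top L_Hx]\le1$. ∎

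Conditioning on success and rescaling gives a spectral form of Steiner point removal.

**Corollary 3.10.** *Every connected graph has a distribution over reweighted minors $H$ with vertex set $T$ such that $L_H\succeq S$ always and $\mathbb E[L_H]\preceq O(\log^2k)\,S$.*

## 4 Guarantees for Graph Embeddings

Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and let $M=\mathbf D-\vartheta\mathbf A$ with $\vartheta\in(0,1)$. For geometrically decaying coefficients and an infinite window, the random walk matrix of NetMF is $M^{-1}-\mathbf D^{-1}$ (Fahrbach et al., 2020). Its terminal block is determined by the degrees and the kernel $K=(M^{-1})_{T,T}$, which is the inverse of the Schur complement of $M$.

Run Algorithm 1 with the added terminal $o$ from Section 2, counting $o$ in $n$ and $k$, and put $K_H=M_H^{-1}$.

**Theorem 4.1.** *Let $\alpha=O(\log k\log^3n)$ be as in Theorem 3.2.*

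1. *$K\preceq\mathbb E[K_H]\preceq(\alpha+2)K$.*
2. *$K_H\preceq\alpha K$ with probability at least $1-n^{-c}$.*
3. *For every nonzero $b\in\mathbb R^T$ and $\lambda>1$, we have $\Pr[b^\top K_Hb\le b^\top Kb/\lambda]\le1/\lambda$.*

*Proof.* Inverting the bounds of Theorem 3.2 gives Part 2, and shows that $K_H\preceq2nK$ always. Hence $\mathbb E[K_H]\preceq(\alpha+2n^{1-c})K$. For $x=Kb$, Cauchy–Schwarz gives

$$b^\top K_Hb\ge\frac{(b^\top Kb)^2}{x^\top M_Hx},\qquad\text{while}\qquad\mathbb E[x^\top M_Hx]=b^\top Kb.$$

Jensen's inequality now gives the lower bound in Part 1, and Markov's inequality gives Part 3. ∎

Taking $b=\mathbf 1_s-\mathbf 1_t$ bounds the distortion of squared distances between terminals in the embedding with Gram matrix $K$. The theorem concerns this kernel. We make no claim about the entrywise logarithm and rank truncation that NetMF applies afterwards.

## 5 Lower Bounds

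We first show that unbiased iterations can lead to a heavily biased output. When there is no slack, RandomContraction picks a non-terminal $a$ of minimum unweighted degree, and then a neighbor $u$ with probability proportional to $w_{au}$. It removes $a$ and adds $w_{au}w_{av}/(w_{au}+w_{av})$ to $w_{uv}$ for every other neighbor $v$.

**Proposition 5.1.** *There are arbitrarily large planar graphs with unit weights and two terminals on which RandomContraction, with any degree threshold at least $3$ and suitable tie-breaking, has $\mathbb E[L_H]\preceq n^{-\Omega(1)}S$.*

*Proof.* A *bridge gadget* between $s$ and $t$ has new vertices $a,b$ and edges $sa,at,sb,bt,ab$. With unit weights, its effective conductance is $1$. Let $G_0$ be a unit edge between the terminals, and obtain $G_j$ from $G_{j-1}$ by replacing every edge with a gadget. Then $G_j$ is planar, has $5^j$ edges, and has effective conductance $1$.

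Break ties in favor of the newest vertices, taking $a$ before $b$. These vertices have degree $3$, and older non-terminals have degree at least $3$. Once $a$ is removed, $b$ has degree $2$ and is removed next, by the exact series rule. The algorithm thus reduces the gadgets to edges level by level. Its output weight $W_j$ on $G_j$ has the law obtained by reducing one gadget whose five weights are independent copies of $W_{j-1}$.

For a gadget with weights $w$, let $\gamma(w)$ be the expected output and $\kappa(w)$ the effective conductance. Both are homogeneous of degree one. The first step is unbiased and effective conductance is concave in the Laplacian, so $\gamma\le\kappa$. Giving $a$ and $b$ potential $\frac12$ shows that

$$\kappa(w)\le(w_{sa}+w_{at}+w_{sb}+w_{bt})/4 .$$

The inequality is strict when $w_{sa}\ne w_{at}$, since the energy then has nonzero derivative in the potential of $a$.

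Let $\bar\gamma$ and $\bar\kappa$ be the averages over all permutations of the five weights. On the compact set of nonnegative vectors with mean $1$, the function $\bar\kappa$ is continuous, and it is less than $1$ except at $\mathbf 1$. Near $\mathbf 1$ the function $\bar\gamma$ is continuous, and

$$\bar\gamma(\mathbf 1)=\tfrac13\big(\tfrac{11}{10}+\tfrac{11}{10}+\tfrac34\big)=\tfrac{59}{60}.$$

So there is a constant $q<1$ with $\bar\gamma(w)\le q\cdot\mathrm{mean}(w)$ for all positive $w$. Since the five inputs are exchangeable, $\mathbb EW_j\le q\,\mathbb EW_{j-1}$. Therefore $\mathbb EW_j\le q^j=n^{-\Omega(1)}$. ∎

By Jensen's inequality, the expected effective resistance in this example is too large by a polynomial factor. The next result shows that the factors in Theorems 3.2 and 3.9 cannot be made constant.

**Proposition 5.2.** *For arbitrarily large $k$, there is a tree with $k$ terminals and fewer than $2k$ vertices with the following property. If a random contraction has $f(v)\sim h_v$ for all $v$, $\mathbb E[L_H]\preceq S$, and $\Pr[L_H\succeq S/\alpha]\ge1-1/k$, then $\alpha=\Omega(\log k)$.*

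*Proof.* Join the roots of two complete binary trees of height $d$, called left and right. Use unit weights, and let the $k=2^{d+1}$ leaves be the terminals. If $x$ is the indicator of the left leaves, then $x^\top Sx\le1$.

By symmetry we may short each level of each tree. The edges entering depth $i$ then have combined resistance $2^{-i}$, and the total resistance is at most $3$. So the walk from a right vertex at depth $j<d$ first hits $T$ at a left leaf with probability at least $2^{-j-1}/3$. Let $X$ be the set of right vertices mapped to left leaves. Then $\mathbb E|X|\ge d/6$, and always $|X|<k/2$.

Fibers are connected, so a nonempty $X$ is a subtree that contains the right root and no terminal. At least $|X|$ edges lead from $X$ to a child $v\notin X$. In $H$, each such edge joins a left leaf to a right leaf, and it is the only edge between the leaves below $v$ and the other terminals. In $G$, the effective conductance between these two sets is at least $1/4$, as we see by routing through the sibling of $v$. Hence the edge has weight at least $1/(4\alpha)$ whenever $L_H\succeq S/\alpha$. It follows that

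$$1\ge\mathbb E[x^\top L_Hx]\ge\frac{d/6-1/2}{4\alpha}. \qquad ∎$$

Finally, a single contraction cannot be a good two-sided approximation. For a unit star whose $k$ leaves are the terminals, $S=I-\mathbf 1\mathbf 1^\top/k$. Every contraction is a star centered at some terminal $t$. If $L_H\succeq S/\alpha$, then each of its edges has weight at least $(1-1/k)/\alpha$, and so $(L_H)_{tt}\ge(k-1)S_{tt}/\alpha$.

## 6 Conclusion

Contracting one random rooted forest, with suitable weights, gives a graph on the terminals that is unbiased for the Schur complement and dominates it up to a polylogarithmic factor. The nearly-linear time implementation is slower than RandomContraction by polylogarithmic factors, and we have not evaluated it experimentally. In the setting of Theorem 3.9, the optimal factor lies between $\Omega(\log k)$ and $O(\log^2k)$. We do not know whether a constant is possible in Corollary 3.10, where hitting probabilities need not be preserved.

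## A Finding a Valid Set of Edges

We need only additive estimates of the influences, so a simpler sketch than that of Li and Schild (2018) suffices.

**Lemma A.1.** *For any positive weights and any constant $c'$, a valid set can be found in $O(m\,\mathrm{polylog}\,n)$ time with probability at least $1-n^{-c'}$.*

*Proof.* The *weighted gradient* of $y\in\mathbb R^V$ is the vector in $\mathbb R^E$ with entries $\sqrt{w_e}(y_u-y_v)$. Let $\Pi$ be the orthogonal projection onto the weighted gradients of harmonic extensions. This space is the range of the matrix with rows $z_e^\top$, so $\sigma_e=\Pi_{ee}=\|\Pi\mathbf 1_e\|^2$.

We have $\Pi=\Pi_1-\Pi_0$, where $\Pi_1$ projects onto all weighted gradients and $\Pi_0$ onto those of functions constant on $T$. Applying these two projections requires one Laplacian solve in $G$ and one in $G/T$. A solve with relative error $\varepsilon$ in the energy norm takes $O(m\,\mathrm{polylog}\,n\log(1/\varepsilon))$ time with high probability (Kyng and Sachdeva, 2016). It yields the projection of a vector $a$ with Euclidean error at most $\varepsilon\|a\|$. If a solve exceeds its time limit, we return the empty set.

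Draw $q=O(\log n)$ independent uniform vectors $a_j\in\{\pm1\}^E$. By the Johnson–Lindenstrauss lemma for random signs (Achlioptas, 2003), with high probability every edge satisfies

$$\tfrac34\sqrt{\sigma_e}\le\Big(\frac1q\sum_j(\Pi a_j)_e^2\Big)^{1/2}\le\tfrac54\sqrt{\sigma_e}.$$

Taking $\varepsilon=\delta/(8\sqrt m)$, we compute the middle quantity with additive error at most $\delta/4$. Return the edges whose computed value is at most $3\delta/2$. Every edge with $\sigma_e\le\delta^2$ is returned, and every returned edge has $\sigma_e\le(7\delta/3)^2<6\delta^2$. ∎
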